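# Linear Convergence from Relatively Inexact Gradients in Fixed Dimension: Beyond the PLK Exponent 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies nonconvex minimization when the only available information is an inexact gradient with an adversarial relative error of fixed size $\nu<1$. The known guarantees in this model are sublinear once the Polyak–Łojasiewicz–Kurdyka (PLK) exponent $q$ exceeds $1/2$. We show that this barrier can be removed when the dimension $n$ is fixed and only oracle calls are counted.

For objectives with a locally Lipschitz derivative of order $d$, we design a descent method that converges linearly whenever $q\le d/(d+1)$. It needs a large enough regularization parameter, and either a bounded initial sublevel set or a start near a local minimizer. With $d$ large, this covers all real analytic functions under the same conditions. The threshold is exact: for $n\ge2$ and $q>d/(d+1)$, no deterministic method converges linearly on the whole class, even with exact derivatives. We also prove that a linear rate is attainable from inexact proximal steps near local minimizers of prox-bounded, prox-regular semialgebraic functions, whatever their exponent. Our methods solve nonconvex subproblems, and the last result is purely information-theoretic.

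## 1. Introduction

We consider the optimization problem
$$\text{minimize}\quad f(x)\quad\text{subject to }x\in\mathbb R^n, \tag{1.1}$$
where $f$ is continuously differentiable and possibly nonconvex. Function values are not available. At a query point $x$, an oracle returns a vector $g$ with
$$\|g-\nabla f(x)\|\le\nu\|g\|, \tag{1.2}$$
where $\nu\in(0,1)$ is known and fixed. The answers may be chosen by an adversary who sees all past queries.

Khanh, Mordukhovich and Tran [17] showed that (1.2) covers extragradient steps, sharpness-aware steps, inexact proximal steps and finite differences. They proved global and local convergence of an inexact gradient descent method with momentum (IGDm) under PLK conditions. The iterates converge linearly if $q\le1/2$, and at the rate $O(k^{-(1-q)/(2q-1)})$ otherwise. These are the classical rates of methods without momentum [3]; see [16] for momentum with exact gradients. Yet the experiments in [17] suggest that information from past iterations remains useful in spite of the errors. We ask how useful it can be.

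It turns out that past answers can replace exact derivatives of any order. For example, $f(x,y)=(y-x^2)^2+x^{10}$ has $q=9/10$, so the guarantee for the iterates of IGDm is $O(k^{-1/8})$. Algorithm 1 below converges linearly on this function even if $\nu=0.99$. The table lists the main results, which hold for every $\nu\in(0,1)$ when the parameters of the methods are large enough.

| Objective | Setting | Guarantee | Result |
|---|---|---|---|
| $\mathcal C^{d,1}$ | bounded sublevel set | $\Vert g\Vert\le\varepsilon$ in $O(\varepsilon^{-(d+1)/d})$ calls | Theorem 3.4 |
| $\mathcal C^{d,1}$, $q\le\frac d{d+1}$ | bounded sublevel set, or near a local minimizer | linear rate | Theorems 3.4, 3.5 |
| real analytic | same | linear rate | Corollary 3.6 |
| $\mathcal C^{d,1}$, $q<\frac d{d+1}$ | near a local minimizer | $\Vert g\Vert\le\varepsilon$ in $O(n^d\ln\frac1\varepsilon)$ calls | Theorem 4.2 |
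| prox-bounded, prox-regular, semialgebraic | near a local minimizer, inexact proximal oracle | linear rate | Corollary 4.4 |
| $\mathcal C^{d,1}$, $q>\frac d{d+1}$ | $n\ge2$, deterministic methods | no linear rate | Theorem 5.1 |

Two restrictions should be kept in mind. The rates count oracle calls, and our iterations are far more expensive than those of IGDm. The constants also depend on $n$, exponentially in Section 3 and polynomially (for fixed $d$) in Theorem 4.2.

Let us compare these results with related studies. Work on acceleration under relative errors has concentrated on dimension-free bounds for convex functions; see [24] and its references. In that regime a fixed relative error already rules out the rate $O(k^{-2})$ [23].

Methods using exact derivatives up to order $d$ have complexity $O(\varepsilon^{-(d+1)/d})$ [5] and improved PLK rates [20]. Their variants dispense with function values [12], control the accuracy of the derivatives [4], or use finite differences [8]. These devices need higher derivatives or increasingly accurate evaluations. Under (1.2), a difference quotient of gradients with spacing $t$ has an error of order $\nu\|g\|/t$. With exact gradients and values, nearly linear convergence under fourth-order growth was obtained in [10] by a much cheaper method than ours. To our knowledge, no linear rate was known in the model (1.2) for general analytic or semialgebraic functions.

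Several ideas in the proofs have precedents.

- The count in Proposition 3.3 is related to the eluder dimension [22]. Online learning of curvature from exact gradients appears in [15].
- Algorithm 2 applies the center of gravity method of Levin and Newman [21] to Taylor polynomials.
- Algorithm 3 uses the halving principle [18], with balanced queries found topologically, in the spirit of [9].
- The lower bound combines hidden paths [14, 25] with a progress argument as in [7].

Section 2 collects auxiliary results. Section 3 introduces the main method and analyzes its global and local convergence. Section 4 reduces the dependence on the dimension and treats semialgebraic problems. Section 5 contains the lower bounds, and Section 6 lists open questions.

## 2. Preliminaries and Auxiliary Results

We write $\mathbb B(x,r)$ for the open Euclidean ball. Linear convergence always means an error bound $Ce^{-ck}$ with $c>0$. Throughout,
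$$\sigma:=(1-\nu)/4 .$$
By (1.2), $(1-\nu)\|g\|\le\|\nabla f(x)\|\le2\|g\|$, so $g=0$ exactly at stationary points. A function is of class $\mathcal C^{d,1}$ if its derivative of order $d\ge1$ exists and is locally Lipschitz.

**Definition 2.1.** The function $f$ has *PLK exponent* $q\in(0,1)$ at $\bar x$ if there is $c>0$ such that $\|\nabla f(x)\|\ge c\,(f(x)-f(\bar x))^q$ for all $x$ near $\bar x$ with $f(x)>f(\bar x)$.

Let $\Pi$ be the space of polynomials on $\mathbb R^n$ of degree at most $d$, modulo constants. Its dimension is $D:=\binom{n+d}{d}-1$. For $x\in\mathbb R^n$, define a norm on $\Pi$ by
$$|p|_x:=\sup_{y\in\mathbb R^n}\frac{\|\nabla p(y)\|}{(1+\|y-x\|)^d}.$$
Translations act on $\Pi$ by unipotent maps, so the volume of the unit ball of $|\cdot|_x$ does not depend on $x$.

Let $T_x$ be the Taylor polynomial of $f$ of degree $d$ at $x$. Denote by $\mathcal F(d,M)$ the class of functions $f\in\mathcal C^d(\mathbb R^n)$ that are bounded below and satisfy
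$$\|\nabla f(y)\|\le M,\qquad\|\nabla f(y)-\nabla T_x(y)\|\le M\|y-x\|^d\quad\text{for all }x,y. \tag{2.1}$$
For such functions,
$$|T_x|_x\le M,\qquad|f(y)-T_x(y)|\le\frac M{d+1}\|y-x\|^{d+1}. \tag{2.2}$$
The first lemma reduces our two settings to this class.

**Lemma 2.2.**

**(i)** If $f\in\mathcal C^{d,1}(\mathbb R^n)$ and $\Omega:=\{x\mid f(x)\le f(x^0)\}$ is bounded, then $f$ agrees near $\Omega$ with a function $\tilde f$ satisfying $\{x\mid\tilde f(x)\le f(x^0)\}=\Omega$.

**(ii)** If $f$ is $\mathcal C^{d,1}$ around a local minimizer $\bar x$, then $f$ agrees near $\bar x$ with a function $\tilde f\ge f(\bar x)$.

In both cases $\tilde f\in\mathcal F(d,M)$ for all sufficiently large $M$.

**Proof.** Let $\chi$ be a smooth compactly supported cutoff with values in $[0,1]$. In (i), take $\chi=1$ near $\Omega$ and $\tilde f:=\chi f+(1-\chi)(f(x^0)+1)$. In (ii), take $\chi=1$ near $\bar x$ with small support and $\tilde f:=f(\bar x)+\chi\,(f-f(\bar x))$. Then $\tilde f$ is $\mathcal C^{d,1}$ and constant outside a compact set, so Taylor's theorem gives (2.1). ∎

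Next we recall three classical facts of convex geometry.

**Lemma 2.3.** The following hold in a space of dimension $D$.

**(i)** For any norm, a ball of radius $R$ contains at most $(1+2R/\delta)^D$ points with mutual distances at least $\delta$.

**(ii)** If $\mathcal K=-\mathcal K$ is a convex body and $\phi$ is linear with $\max_{\mathcal K}\phi=R>0$, then $\operatorname{vol}(\mathcal K\cap\{|\phi|\le1\})\le(D/R)\operatorname{vol}\mathcal K$.

**(iii)** A half-space whose boundary passes through the center of gravity of a convex body contains at most the fraction $1-1/e$ of its volume.

**Proof.** Assertion (i) follows by comparing volumes, and (iii) is Grünbaum's theorem [13]. For (ii), let $A(t)$ be the measure of the section $\mathcal K\cap\{\phi=t\}$, normalized so that $\int A=\operatorname{vol}\mathcal K$. By Brunn's theorem $A(t)\le A(0)$, so the slab has volume at most $2A(0)$. The body contains a double cone over the central section, of volume $2RA(0)/D$. ∎

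The last two lemmas are needed only in Subsection 4.2; see [6, 11] for standard semialgebraic facts. A *rational disk* is a set $B=\{c+v\mid v\in E,\ \|v\|\le R\}$, where $c$ and $R>0$ are rational and the subspace $E$, possibly $\{0\}$, is spanned by rational vectors. The orthogonal projector onto $E$ is denoted by $P$.

**Lemma 2.4.** Let $f$ be $\mathcal C^1$ and semialgebraic on an open ball $X$, and let $f$ have a local minimizer. Then some rational disk $B\subset X$ contains exactly one stationary point $z^*$ of $f$, this point is a local minimizer lying in the relative interior of $B$, and
$$\|\nabla f(z)-P\nabla f(z)\|\le\sigma\|\nabla f(z)\|\quad\text{for all }z\in B. \tag{2.3}$$

**Proof.** The function $f$ has finitely many critical values. Hence, on a small ball $U$ around a local minimizer, the set $Z$ of stationary points coincides with the set of minimizers of $f$ on $U$. If $Z$ has interior points, let $B$ be a rational point of $Z$.

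Otherwise take a Thom stratification of $f|_U$ compatible with $Z$, which exists for continuous semialgebraic functions [19]. Thom's condition says that if points $x_i$ of a stratum $Y$ tend to a point $z$ of a stratum $S$, then every limit of the kernels of $d(f|_Y)(x_i)$ contains the kernel of $d(f|_S)(z)$.

Choose $z$ near which $Z$ coincides with one stratum $S$, and let $W$ be the tangent space of $S$ at $z$. Since $f|_S$ is constant, every limit of $\nabla f(x)/\|\nabla f(x)\|$ as $x\to z$, $x\notin Z$, is orthogonal to $W$. Thus the $W$-component of $\nabla f$ has norm at most $\frac\sigma2\|\nabla f\|$ near $z$. A small disk in $z+W^\perp$ centered at $z$ meets $Z$ transversally and only at $z$. Every sufficiently close rational disk of the same dimension has the required properties. ∎

**Lemma 2.5.** Let $B$ be a rational disk and $F:B\to E$ be continuous and semialgebraic. Then $F=H(\cdot,\theta^*)$ for some $\theta^*\in\Theta$, where $\Theta$ is a compact box with rational vertices and $H:B\times\Theta\to E$ is a continuous semialgebraic map defined over $\mathbb Q$. The box may be replaced by an arbitrarily small rational box containing $\theta^*$.

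**Proof.** Consider the field generated by the coefficients in a description of the graph of $F$, and let $\theta^*$ be a transcendence basis of it over $\mathbb Q$. The coefficients are algebraic over $\mathbb Q(\theta^*)$. Hence the graph is the fiber over $\theta^*$ of a semialgebraic set defined over $\mathbb Q$.

The point $\theta^*$ lies in no semialgebraic set with empty interior that is defined over $\mathbb Q$. Therefore every semialgebraic set over $\mathbb Q$ containing $\theta^*$ is a neighborhood of it. In particular, the nearby fibers are graphs of continuous maps $H(\cdot,\theta):B\to E$ bounded by a common integer.

A bounded, fiberwise continuous semialgebraic map is jointly continuous over each piece of a finite semialgebraic partition of the parameter set [11, Chapter 6, §2]. So the parameters over which joint continuity fails form a set with empty interior. Its closure also has empty interior and is defined over $\mathbb Q$, and thus misses $\theta^*$. ∎

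## 3. Inexact Gradient Descent with Memory

In the first subsection we design the method and prove the counting inequality on which its analysis rests. In the second we derive the convergence theorems.

### 3.1. Algorithm Design and Basic Properties

The method keeps every Taylor polynomial compatible with the past answers and minimizes the worst case among them.

> **Algorithm 1 (IGD with memory).**
>
> **Initialization:** Choose $x^0\in\mathbb R^n$, $d\in\mathbb N$ and $M>0$.
>
> **Iteration** ($k\ge0$): Obtain $g^k$ at $x^k$, and stop if $g^k=0$. Set
> $$\gamma_k:=\min\{M,\|g^0\|,\dots,\|g^k\|\},$$
> $$\mathcal P_k:=\big\{p\in\Pi\ \big|\ |p|_{x^k}\le M,\ \ \|\nabla p(x^i)-g^i\|\le\nu\|g^i\|+M\|x^i-x^k\|^d\ \text{ for all }i\le k\big\},$$
> $$\Psi_k(y):=\max_{p\in\mathcal P_k}\big[p(y)-p(x^k)\big]+\frac M{d+1}\|y-x^k\|^{d+1}+\sigma\gamma_k\|y-x^k\|.$$
> Let $x^{k+1}$ be any local minimizer of $\Psi_k$ with $\Psi_k(x^{k+1})\le0$.

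**Remark 3.1.** Take $d=1$, keep only the constraint with $i=k$, and replace $\gamma_k$ by $\|g^k\|$. The update becomes $x^{k+1}=x^k-\frac{3(1-\nu)}{4M}g^k$, which is inexact gradient descent. In general, the step is a semialgebraic problem that requires no oracle calls.

Put $s_k:=\|x^{k+1}-x^k\|$. The next result shows that each step descends and ends where some compatible polynomial is almost stationary.

**Proposition 3.2.** Let $f\in\mathcal F(d,M)$. Then Algorithm 1 is well defined, and
$$f(x^k)-f(x^{k+1})\ge\sigma\gamma_ks_k. \tag{3.1}$$
Moreover, there is $p_{k+1}\in\mathcal P_k$ such that
$$\|\nabla p_{k+1}(x^{k+1})\|\le\sigma\gamma_k+Ms_k^d. \tag{3.2}$$

**Proof.** The set $\mathcal P_k$ is compact and convex, and it contains $T_{x^k}$ by (1.2), (2.1) and (2.2). Thus $\Psi_k$ is continuous and coercive with $\Psi_k(x^k)=0$, so its global minimizers are admissible. By (2.2),
$$f(y)-f(x^k)\le\Psi_k(y)-\sigma\gamma_k\|y-x^k\|,$$
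which gives (3.1).

To verify (3.2), put $y:=x^{k+1}$, and let $\mu$ be the distance from the origin to the compact convex set $\{\nabla p(y)\mid p\in\mathcal P_k\}$. If $\mu>0$, there is a unit vector $u$ with $\langle\nabla p(y),u\rangle\le-\mu$ for all $p\in\mathcal P_k$. By compactness of $\mathcal P_k$,
$$\Psi_k(y+tu)\le\Psi_k(y)+t\,(-\mu+Ms_k^d+\sigma\gamma_k)+o(t)\quad\text{as }t\downarrow0.$$
Local minimality yields $\mu\le\sigma\gamma_k+Ms_k^d$. ∎

A single step may be very short, or even zero. In that case, by (3.2), the next answer either is small or refutes $p_{k+1}$. The key estimate below bounds the number of such refutations. Define
$$r_k:=(\gamma_k/M)^{1/d}\le1,\qquad\ell_k:=s_k/r_k.$$

**Proposition 3.3.** There is $C=C(n,d,\nu)$ such that, whenever $f\in\mathcal F(d,M)$ and $g^0,\dots,g^K\neq0$,
$$K\le C\Big(1+\ln\frac M{\gamma_K}+\sum_{k<K}\ell_k\Big). \tag{3.3}$$

**Proof.** Let $\rho_i:=(\|g^i\|/M)^{1/d}$, so that $\rho_i\ge r_i\ge r_k$ for $i\le k$. Introduce the norms and potentials
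$$N_k(p):=\frac1M\max\Big\{|p|_{x^k},\ \max_{i\le k}\frac{\|\nabla p(x^i)\|}{(\rho_i+\|x^i-x^k\|)^d}\Big\},\qquad V_k:=\ln\operatorname{vol}\{N_k\le1\}.$$
The norms satisfy
$$N_k\le2\ \text{ on }\mathcal P_k,\qquad\frac{|p|_{x^k}}M\le N_k(p)\le\frac{|p|_{x^k}}{\gamma_k},\qquad N_k\le e^{d\ell_k}N_{k+1}. \tag{3.4}$$
The first relation holds because $\|\nabla p(x^i)\|\le2M\rho_i^d+M\|x^i-x^k\|^d$ on $\mathcal P_k$. The second follows from $\rho_i+t\ge r_k(1+t)$ for $t\ge0$. The third follows from
$$\rho+\|y-x^{k+1}\|\le(1+\ell_k)(\rho+\|y-x^k\|)\quad\text{for }\rho\ge r_k,$$
applied with $\rho=1$ and $\rho=\rho_i$. Consequently,
$$V_0-V_k\le D\ln(M/\gamma_k),\qquad V_{k+1}\le V_k+dD\ell_k. \tag{3.5}$$

Set $\eta:=\sigma/(4dD)$ and $m:=\lfloor(1+18D/\sigma)^D\rfloor+1$. Call a block of indices $a,\dots,b$ with $b=a+m$ *quiet* if
$$\sum_{k=a}^{b-1}\ell_k\le\eta\quad\text{and}\quad\gamma_b\ge\gamma_a/2.$$

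**Claim.** *For a quiet block, $V_b\le V_a-1$.*

For $a\le i\le j\le b$, we have
$$\|x^i-x^j\|\le\eta r_i\le\eta\rho_i,\qquad M\|x^i-x^j\|^d\le\eta\gamma_i\le\eta\|g^i\|. \tag{3.6}$$
Consider the $m$ linear functionals
$$\phi_j(p):=\frac{\langle\nabla p(x^j),g^j\rangle}{\|g^j\|^2},\qquad a<j\le b.$$
If $a<i<j\le b$, then $p_j\in\mathcal P_{j-1}$ and (3.6) give
$$\phi_i(p_j)\ge1-\nu-\eta=4\sigma-\eta.$$
On the other hand, (3.2) and (3.6) give
$$\phi_j(p_j)\le(\sigma+\eta)\gamma_{j-1}/\gamma_j\le2\sigma+2\eta.$$
Hence $(\phi_i-\phi_j)(p_j)\ge\sigma$, while $N_a(p_j)\le2e^{d\eta}\le3$ by (3.4). The functionals therefore have mutual distances at least $\sigma/3$ in the norm dual to $N_a$. By Lemma 2.3(i) and the choice of $m$, some $\phi_j$ has dual norm greater than $3D$.

If $N_b(p)\le1$, then $N_a(p)\le e^{d\eta}$ by (3.4), and $|\phi_j(p)|\le(1+\eta)^d\le e^{d\eta}$ by (3.6). Thus
$$\{N_b\le1\}\subset e^{d\eta}\big(\{N_a\le1\}\cap\{|\phi_j|\le1\}\big).$$
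Lemma 2.3(ii) yields $V_b\le V_a+dD\eta-\ln3$. Since $dD\eta\le1/16$, the claim follows.

Now put $S:=\sum_{k<K}\ell_k$, and consider the $\lfloor K/m\rfloor$ consecutive blocks starting at $0$. At most $S/\eta+\log_2(M/\gamma_K)$ of them are not quiet. By the claim and (3.5), at most $D\ln(M/\gamma_K)+dDS$ of them are quiet. Adding these bounds proves (3.3). ∎

### 3.2. Convergence Analysis

The algorithm stops only at a stationary point, so it suffices to study the following case.

**Assumption 1.** $g^k\ne0$ for all $k$.

**Theorem 3.4.** Let $\Omega:=\{x\mid f(x)\le f(x^0)\}$. Suppose either that $f\in\mathcal F(d,M)$, or that $f\in\mathcal C^{d,1}(\mathbb R^n)$, $\Omega$ is bounded, and $M$ is sufficiently large. Then Algorithm 1 has the following properties.

**(i)** For $\varepsilon\in(0,M]$, the number of oracle calls needed to obtain $\|g^k\|\le\varepsilon$ is at most
$$C(n,d,\nu)\Big(1+\ln\frac M\varepsilon+\frac{M^{1/d}\,(f(x^0)-\inf f)}{\varepsilon^{(d+1)/d}}\Big).$$

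**(ii)** Assume that $\Omega$ is bounded and that $f$ has PLK exponent $q$ at every stationary point in $\Omega$. Then $\{x^k\}$ has finite length and converges to a stationary point $\bar x$, with the following rates.

- For $q\le d/(d+1)$, the sequences $\{x^k\}$, $\{\nabla f(x^k)\}$ and $\{f(x^k)\}$ converge linearly.
- For $q>d/(d+1)$,
$$f(x^k)-f(\bar x)=O\big(k^{-\frac d{q(d+1)-d}}\big),\qquad\|x^k-\bar x\|=O\big(k^{-\frac{d(1-q)}{q(d+1)-d}}\big).$$

**Proof.** Under the second hypothesis, take $\tilde f$ from Lemma 2.2(i). By induction and (3.1), the iterates stay in $\Omega$, where the answers are also valid for $\tilde f$. So we may assume $f\in\mathcal F(d,M)$.

It follows from (3.1) that
$$\ell_k\le\frac{M^{1/d}\,\big(f(x^k)-f(x^{k+1})\big)}{\sigma\,\gamma_k^{(d+1)/d}}. \tag{3.7}$$
Inserting this into (3.3) while $\gamma_K\ge\varepsilon$ proves (i). In particular, $\gamma_k\to0$, and so $\liminf\|g^k\|=0$.

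To verify (ii), let $f^*:=\lim f(x^k)$ and $\Delta_k:=f(x^k)-f^*$. If $\Delta_k=0$, then by (3.1) all later iterates equal $x^k$. This point would be stationary, contrary to Assumption 1. Hence $\Delta_k>0$ for all $k$.

The ratios $\|g^k\|/\Delta_k^q$ are bounded away from zero. Otherwise a subsequence along which they tend to zero would converge to a stationary point with value $f^*$, and the PLK inequality would fail there. Since $\{\Delta_k\}$ is nonincreasing, there is $c>0$ with
$$\gamma_k\ge c\,\Delta_k^q\quad\text{for all }k. \tag{3.8}$$
As in [1], estimates (3.1) and (3.8) and the concavity of $t^{1-q}$ give
$$s_k\le\frac{\Delta_k^{1-q}-\Delta_{k+1}^{1-q}}{\sigma c\,(1-q)}. \tag{3.9}$$
Thus $\{x^k\}$ has finite length, and its limit satisfies $\|x^k-\bar x\|=O(\Delta_k^{1-q})$. The limit is stationary because $\liminf\|g^k\|=0$.

Put $\vartheta:=q(d+1)/d$. Combining (3.3), (3.7) and (3.8), we find $C'$ independent of $K$ such that
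$$K\le C'\Big(1+\ln\frac{\Delta_0}{\Delta_K}+\int_{\Delta_K}^{\Delta_0}t^{-\vartheta}\,dt\Big).$$
For $\vartheta\le1$, the right-hand side is $O(1+\ln(\Delta_0/\Delta_K))$, so $\Delta_K\to0$ linearly. For $\vartheta>1$, it is $O(\Delta_K^{1-\vartheta})$, so $\Delta_K=O(K^{-1/(\vartheta-1)})$. The remaining rates follow from $\|x^k-\bar x\|=O(\Delta_k^{1-q})$ and the local Lipschitz continuity of $\nabla f$. ∎

For $d=1$ we recover the rates for the iterates in [17]. The next theorem is the local version. The minimizer need not be isolated.

**Theorem 3.5.** Let $f$ be $\mathcal C^{d,1}$ around a local minimizer $\bar x$ with PLK exponent $q$, and let $M$ be sufficiently large. For every $R>0$ there is $\xi>0$ such that, if $x^0\in\mathbb B(\bar x,\xi)$, the iterates of Algorithm 1 stay in $\mathbb B(\bar x,R)$. They converge to a local minimizer $\tilde x$ with $f(\tilde x)=f(\bar x)$, at the rates of Theorem 3.4(ii).

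**Proof.** Take $\tilde f$ from Lemma 2.2(ii). Shrink $R$ so that $\tilde f=f$ and the PLK inequality hold on $\mathbb B(\bar x,2R)$. Put $\Delta_k:=\tilde f(x^k)-f(\bar x)\ge0$.

Suppose that $x^0,\dots,x^k\in\mathbb B(\bar x,R)$. The answers so far are valid for $\tilde f$, and $\Delta_k>0$ by Assumption 1. Thus (3.8) and (3.9) hold up to index $k$, with $c$ independent of $x^0$ and $k$. Summing (3.9) gives
$$\|x^{k+1}-\bar x\|\le\xi+\frac{\Delta_0^{1-q}}{\sigma c\,(1-q)},$$
which is less than $R$ for small $\xi$. By induction, all iterates stay in the ball.

Since $\gamma_k\to0$, estimate (3.8) gives $\Delta_k\to0$. The limit therefore minimizes $\tilde f$, and the rates follow as in Theorem 3.4. ∎

**Corollary 3.6.** Let $f$ be real analytic on $\mathbb R^n$ with $\Omega$ bounded. There is $d_0$ such that, for each $d\ge d_0$ and all sufficiently large $M$, Algorithm 1 converges linearly to a stationary point. If $f$ is analytic around a local minimizer, the same holds for starting points near it, and the limit is a local minimizer.

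**Proof.** By the Łojasiewicz inequality (see [1]), each stationary point $\hat x$ has a neighborhood on which $\|\nabla f\|\ge c\,|f-f(\hat x)|^q$ with some $q\in(0,1)$. All stationary points there share the value $f(\hat x)$, so they also have exponent $q$. By compactness, one exponent $q<1$ serves all stationary points in $\Omega$. Take $d_0\ge q/(1-q)$ and apply Theorem 3.4, or Theorem 3.5 in the local case. ∎

## 4. Convergence of Related Methods with Memory

### 4.1. A Cutting-Plane Method with Polynomial Constants

The constant in Proposition 3.3 is exponential in $D$. The next procedure has a cost linear in $D$. In exchange, it certifies descent only on average over several points.

> **Algorithm 2 (cuts in the space of Taylor polynomials).**
>
> **Initialization:** Given $x\in\mathbb R^n$ and $\varepsilon\in(0,M]$, set
> $$r:=\Big(\frac{\sigma\varepsilon}{4M}\Big)^{1/d},\qquad J(\varepsilon):=\Big\lceil3D\ln\frac{2^{d+3}M}{\sigma\varepsilon}\Big\rceil,\qquad\mathcal K_0:=\{p\in\Pi\mid|p|_x\le2M\}.$$
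>
> **Iteration** ($0\le j<J(\varepsilon)$): Let $p_j$ be the center of gravity of $\mathcal K_j$. Let $z_j$ minimize $p_j(y)+\frac{\sigma\varepsilon}r\|y-x\|^2$ subject to $\|y-x\|\le r$.
>
> - *Interior step*, $\|z_j-x\|<r$. Obtain $g_j$ at $z_j$, and return $z_j$ if $\|g_j\|\le\varepsilon$. Otherwise set $\phi_j(p):=\langle\nabla p(z_j),g_j\rangle/\|g_j\|$.
> - *Boundary step*, $\|z_j-x\|=r$. Set $\phi_j(p):=(p(z_j)-p(x))/r$.
>
> Update $\mathcal K_{j+1}:=\{p\in\mathcal K_j\mid\phi_j(p)\ge\phi_j(p_j)\}$.

For $d=2$, the problem defining $z_j$ is the classical trust-region subproblem.

**Proposition 4.1.** Let $f\in\mathcal F(d,M)$. If Algorithm 2 returns no point, then its data determine probabilities $\pi_j$ on the boundary steps such that
$$\sum_j\pi_jf(z_j)\le f(x)-\sigma\varepsilon r/2. \tag{4.1}$$

**Proof.** Put $\delta:=2^{-d-2}\sigma\varepsilon$. If $|p|_x\le\delta$, then $\|\nabla p\|\le\sigma\varepsilon/4$ on the closure of $\mathbb B(x,r)$, and so $|\phi_j(p)|\le\sigma\varepsilon/4$ for every $j$. By Lemma 2.3(iii) and the choice of $J(\varepsilon)$, the final body contains no $|\cdot|_x$-ball of radius $\delta$.

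The choice of $z_j$ gives $\phi_j(p_j)\le2\sigma\varepsilon$ at interior steps and $\phi_j(p_j)\le-\sigma\varepsilon$ at boundary steps. Consider the compact convex set
$$\mathcal Q:=\{p\in\Pi\mid|p|_x\le M,\ \ \phi_j(p)\ge3\sigma\varepsilon\text{ for all interior steps }j\}.$$
It contains $T_x$, because $\phi_j(T_x)\ge(1-\nu)\|g_j\|-Mr^d\ge3\sigma\varepsilon$ at interior steps.

For $p\in\mathcal Q$, the ball of radius $\delta$ around $p$ lies in $\mathcal K_0$ and survives all interior cuts. Some boundary cut must therefore remove one of its points, and for this cut $\phi_j(p)\le-3\sigma\varepsilon/4$. By the minimax theorem, there are probabilities $\pi_j$ on the boundary steps with
$$\sum_j\pi_j\phi_j(p)\le-3\sigma\varepsilon/4\quad\text{for all }p\in\mathcal Q.$$
They depend only on the data. Taking $p=T_x$ and using (2.2) with $Mr^d=\sigma\varepsilon/4$ proves (4.1). ∎

**Theorem 4.2.**

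**(i)** Let $f\in\mathcal F(d,M)$ and $\varepsilon\in(0,M]$. Starting at $x^0$, run Algorithm 2 repeatedly, moving to $z_j$ with probability $\pi_j$ whenever no point is returned. The expected number of calls needed to obtain $\|g\|\le\varepsilon$ is at most
$$J(\varepsilon)\Big(1+\frac{8M^{1/d}\,(f(x^0)-\inf f)}{(\sigma\varepsilon)^{(d+1)/d}}\Big).$$

**(ii)** Let $f$, $\bar x$ and $M$ be as in Theorem 3.5 with $q<d/(d+1)$, and fix $b$ with $1<b<\frac d{q(d+1)}$. Put $\varepsilon_0:=\|g^0\|>0$ and $\varepsilon_{i+1}:=\varepsilon_i^b$. If $x^0$ is close enough to $\bar x$, then for every $i$, Algorithm 2 with input $(x^i,\varepsilon_{i+1})$ returns a point $x^{i+1}$. These points converge to a local minimizer with value $f(\bar x)$. For $\varepsilon<\varepsilon_0$, the number of calls needed to obtain $\|g\|\le\varepsilon$ is at most
$$1+\frac{4b^2}{b-1}\,D\ln\frac1\varepsilon.$$

**Proof.** By (4.1), each unsuccessful run lowers the conditional expectation of $f$ by at least $\sigma\varepsilon r/2$. The expected number of such runs is thus at most $2(f(x^0)-\inf f)/(\sigma\varepsilon r)$, which gives (i).

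For (ii), note that $\varepsilon_0\to0$ as $x^0\to\bar x$, and that the radii of all runs sum to $O(\varepsilon_0^{1/d})$. So the runs take place in a small ball on which $\tilde f=f\ge f(\bar x)$ and the PLK inequality holds. In particular, $f(x^i)-f(\bar x)\le C\varepsilon_i^{1/q}$.

If the run at $x^i$ failed, (4.1) would give $f(x^i)-f(\bar x)\ge c\,\varepsilon_i^{b(d+1)/d}$. This is impossible for small $\varepsilon_0$, since $b(d+1)/d<1/q$. Hence every run succeeds, $\{x^i\}$ converges, and $f(x^i)\to f(\bar x)$.

Finally, $J(\varepsilon_i)\le4D\ln(1/\varepsilon_i)$ for small $\varepsilon_0$. These bounds form a geometric progression with ratio $b$. The first index with $\varepsilon_i\le\varepsilon$ has $\varepsilon_i>\varepsilon^b$, and summing up to it gives the stated count. ∎

In (ii), the error level $\nu$ affects the size of the neighborhood but not the bound on the number of calls.

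### 4.2. Semialgebraic Functions and Inexact Proximal Steps

Moreau envelopes are in general only $\mathcal C^{1,1}$, so the preceding results need not improve their rates. We now show that semialgebraicity can replace smoothness. The method is an enumeration and is not meant for computation.

Fix an open ball $X$. A *candidate* is a triple $(B,H,l)$, where $B\subset X$ is a rational disk, $H:B\times\Theta\to E$ is a map as in Lemma 2.5, and $l\in\mathbb N$. There are countably many candidates.

Put $\varepsilon_j:=2^{-2^j}$. A continuous semialgebraic map on a compact set is Hölder continuous. So for each candidate there are finite sets $\Theta_j\subset\Theta$, with $\ln|\Theta_j|=O(2^j)$, such that every $H(\cdot,\theta)$ is uniformly within $\sigma\varepsilon_j$ of some $H(\cdot,\theta')$ with $\theta'\in\Theta_j$.

> **Algorithm 3 (halving over semialgebraic models).**
>
> **Initialization:** Enumerate the candidates. For the current one, perform rounds $j=1,2,\dots$ until it is rejected, and then pass to the next.
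>
> **Round $j$:** Set $\Sigma:=\Theta_j$ and repeat the following steps.
>
> 1. Choose a zero $z\in B$ of
> $$G(z):=\sum_{\theta\in\Sigma}\frac{H(z,\theta)}{\max\{\|H(z,\theta)\|,\sigma\varepsilon_j\}}.$$
> Reject the candidate if $\Sigma=\emptyset$ or there is no zero.
> 2. Obtain $g$ at $z$, and stop if $g=0$. If $\|Pg\|\le\varepsilon_j$, end the round with $z^j:=z$.
> 3. Delete from $\Sigma$ every $\theta$ with $\|H(z,\theta)-Pg\|>(1-\sigma)\|Pg\|$.
>
> **Test:** After round $j$, reject the candidate if the last answer has $\|g\|>l\varepsilon_j$, or if $j\ge2$ and $\|z^j-z^{j-1}\|>l\varepsilon_j^{1/l}$.
>
> **Output:** After $k$ calls, let $x^k$ be the latest point $z^j$, or the center of $X$ if there is none.

**Theorem 4.3.** Let $f$ be $\mathcal C^1$ and semialgebraic on $X$, and let $f$ have a local minimizer in $X$. Then Algorithm 3, which depends only on $X$ and $\nu$, either stops at a stationary point of $f$ or produces outputs converging linearly to one.

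**Proof.** Assume that the algorithm does not stop. A rejected candidate uses finitely many calls, so it suffices to prove two claims.

**Claim 1.** *A candidate that is never rejected yields linear convergence to a stationary point.*

If $\theta$ survives step 3, then
$$\sigma\varepsilon_j<\|H(z,\theta)\|\le2\|Pg\|,\qquad\langle H(z,\theta),Pg\rangle\ge\sigma\|Pg\|^2.$$
Its term in $G(z)$ therefore has inner product at least $\sigma/2$ with $Pg/\|Pg\|$. Every other term has inner product at least $-1$. Since $G(z)=0$, at most the fraction $1/(1+\sigma/2)$ of $\Sigma$ survives. Thus round $j$ uses $O(2^j)$ calls.

By the test, $\{z^j\}$ converges to a stationary point $\tilde x\in B$, and $\|z^j-\tilde x\|=O(2^{-2^j/l})$. The point $z^j$ is the output only while $k=O(2^j)$, which proves the claim.

**Claim 2.** *Some candidate is never rejected, whatever the oracle answers.*

Take $B$ and $z^*$ from Lemma 2.4. If $E=\{0\}$, the first answer is zero, so assume $E\neq\{0\}$. The map $F:=P\nabla f$ is the gradient of $f|_B$, and by (2.3) it vanishes only at $z^*$. The gradient of a $\mathcal C^1$ function has index one at a local minimizer that is an isolated critical point [2]. Hence $F$ has degree one on $B$.

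Write $F=H(\cdot,\theta^*)$ as in Lemma 2.5. Take $\Theta$ so small that $\langle H(z,\theta),F(z)\rangle>0$ for all $\theta\in\Theta$ and all $z$ in the relative boundary of $B$. Whenever $\Sigma\ne\emptyset$, the linear homotopy from $G$ to $F$ has no zeros on this boundary, and so $G$ has a zero in $B$.

By (1.2) and (2.3), every answer at $z\in B$ satisfies $\|g-F(z)\|\le(1-2\sigma)\|g\|$. Splitting $g$ into its components in $E$ and $E^\perp$ gives
$$\|Pg-F(z)\|\le(1-2\sigma)\|Pg\|,\qquad\|Pg\|\ge2\sigma\|g\|.$$
By the first inequality, the element of $\Theta_j$ approximating $\theta^*$ is never deleted, so every round ends with a point $z^j$. By the second, the last answer has $\|g\|\le\varepsilon_j/(2\sigma)$.

Also $\|F(z^j)\|\le2\varepsilon_j$. The Łojasiewicz inequality [6] gives $\|z-z^*\|\le C\|F(z)\|^\kappa$ on $B$ for some $\kappa>0$. All tests are therefore passed if $l$ is large enough. ∎

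Recall that the Moreau envelope of $h$ is $e_\lambda h(x):=\inf_y\{h(y)+\|y-x\|^2/(2\lambda)\}$, and that $\operatorname{Prox}_{\lambda h}(x)$ is the corresponding set of minimizers.

**Corollary 4.4.** Let $h:\mathbb R^n\to(-\infty,\infty]$ be proper, l.s.c., prox-bounded and semialgebraic. Let $h$ be prox-regular at a local minimizer $\bar x$ for the subgradient $0$. For every small $\lambda>0$, there is a ball $X$ around $\bar x$ with the following property. Suppose that at each $x\in X$ an oracle returns $p$ with
$$\|p-\operatorname{Prox}_{\lambda h}(x)\|\le\nu\|p-x\|.$$
Then Algorithm 3 with $g:=(x-p)/\lambda$ stops at, or converges linearly to, a local minimizer $\tilde x$ of $h$ with $h(\tilde x)=h(\bar x)$.

**Proof.** We use the following facts from [17, Subsection 4.3]. On a small ball $X$, the envelope $f:=e_\lambda h$ is $\mathcal C^{1,1}$ and semialgebraic, with $\nabla f(x)=(x-\operatorname{Prox}_{\lambda h}(x))/\lambda$. It is minimized there at $\bar x$, and $f(\bar x)=h(\bar x)$.

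Shrink $X$ so that $f(\bar x)$ is the only critical value. Then (1.2) holds, and Theorem 4.3 provides $\tilde x\in X$ with $\tilde x=\operatorname{Prox}_{\lambda h}(\tilde x)$. Hence $h(\tilde x)=f(\tilde x)=h(\bar x)$, while $h\ge f\ge h(\bar x)$ on $X$. ∎

## 5. Lower Bounds

We first show that the threshold $d/(d+1)$ cannot be improved, even by an oracle that reveals the whole germ of $f$ at each query point. The outputs of a method may be counted among its queries, which at most doubles their number.

**Theorem 5.1.** Let $n\ge2$, $q\in(\frac d{d+1},1)$ and $a\in(d+1,\frac1{1-q})$. There is $b>0$ such that, for every deterministic method querying germs at points $x^1,x^2,\dots$, some $f\in\mathcal C^{d+1}(\mathbb R^n)$ has the following properties.

**(i)** The function $f-\|\cdot\|^a$ vanishes outside $\mathbb B(0,1)$, and its derivatives up to order $d+1$ are bounded by $1$.

**(ii)** We have $f\ge0$, with equality at exactly one point $\bar x$, and $\|\nabla f\|\ge f^q$ on $\mathbb B(0,1)$.

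**(iii)** For infinitely many $k$, $\ \min_{i\le k}\|x^i-\bar x\|\ge\frac18(k+1)^{-b}$.

**Proof.** We move the minimizer repeatedly along thin hidden tubes.

*Step 1: one tube.* Fix a smooth even function $\chi\ge0$ that is supported in $[-\frac34,\frac34]$, is nonincreasing on $[0,\infty)$, and satisfies $\sum_{i\in\mathbb Z}\chi(t-i)=1$. Then $\chi=1$ on $[-\frac14,\frac14]$. Fix also a smooth $\zeta$ with $0\le\zeta'\le\frac34$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[\frac12,\infty)$.

For an integer $N\ge6$ and $y_1,\dots,y_{N+1}\in\{0,4,\dots,4(N-1)\}$, put
$$\psi(t):=\sum_{i=1}^{N+1}y_i\,\chi(t-i),\qquad\omega(t):=N\zeta(t/N)\sum_{i\in\mathbb Z,\ i\le N}\chi(t-i).$$
On points $(t,u,v)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$, define
$$S(t,u,v):=(t,u+\psi(t),v),\qquad\Lambda(t,u,v):=\big(t-\chi(u)\chi(\|v\|)\omega(t),\,u,\,v\big).$$
Since $\omega'\le\frac34$, the map $\Phi:=S\circ\Lambda\circ S^{-1}$ is a diffeomorphism. The formulas give the following properties.

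- **(a)** $\Phi$ is the identity outside a compact subset of $\mathbb B(0,6N)$. It is also the identity near every point with $t\ge N+1$ or $|u-\psi(t)|\ge1$.
- **(b)** With $e:=(N,y_N,0)$, we have $\Phi(z)=z-e$ on $\mathbb B(e,\frac14)$.
- **(c)** On $\{t<l+\frac14\}$, the map $\Phi$ depends only on $y_1,\dots,y_l$, because $\Lambda$ does not increase $t$.
- **(d)** The derivatives of $\Phi$ of orders $1,\dots,d+1$ and the first derivative of $\Phi^{-1}$ are bounded by $N^A$, with $A$ independent of $N$ and the $y_i$.

*Step 2: inserting a tube.* We construct functions $f_j$, points $c_j$, radii $\rho_j$ and integers $k_j$ such that:

- $f_j(x)=\|x-c_j\|^a$ on $\mathbb B(c_j,\rho_j)$, and $c_j$ is the only zero of $f_j$;
- $\|\nabla f_j\|\ge f_j^q$ on $\mathbb B(0,1)$;
- the first $k_j$ queries of the method on $f_j$ avoid $\mathbb B(c_j,\rho_j)$.

Start with $f_0:=\|\cdot\|^a$, $c_0:=0$, $\rho_0:=1$ and $k_0:=0$. Given stage $j$, let $w:=N^{-b}$ with $b>1$ to be fixed below. Take $N\ge2^{j+3}$ so large that $6Nw<\rho_j/2$, and put
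$$f_{j+1}(x):=f_j\Big(c_j+w\,\Phi\Big(\frac{x-c_j}w\Big)\Big).$$
This changes $f_j$ only inside $\mathbb B(c_j,6Nw)$, so the first $k_j$ answers are unchanged.

On this ball, $f_{j+1}=w^a\|\Phi\|^a\le(6Nw)^a$. By (d), the derivatives of $f_{j+1}-f_j$ up to order $d+1$ are bounded by $w^{a-d-1}N^{A'}$ for a fixed $A'$. With $\kappa:=1-a(1-q)\in(0,1)$, property (d) also gives
$$\|\nabla f_{j+1}\|\ge N^{-A}f_{j+1}^{1-1/a}\ge N^{-A}(6Nw)^{-\kappa}f_{j+1}^q$$
on the same ball. Fix $b$ once and for all with $b(a-d-1)\ge A'+1$ and $(b-1)\kappa\ge A+1$. Then
$$\|f_{j+1}-f_j\|_{\mathcal C^{d+1}}\le2^{-j-1},\qquad\|\nabla f_{j+1}\|\ge f_{j+1}^q\ \text{ on }\mathbb B(0,1). \tag{5.1}$$

*Step 3: hiding the tube.* Choose the $y_i$ independently and uniformly. Simulate the next $N-1$ queries, writing the $l$-th one as $c_j+w(t_l,u_l,v_l)$. Answer with the germ of $f_{j+1}$ if $t_l\le l$, and with that of $f_j$ otherwise. If the method is undefined on these answers, let it query the origin. By (c), the $l$-th query depends only on $y_1,\dots,y_{l-1}$.

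Call this query a *hit* if $l<t_l<N+1$ and $|u_l-\psi(t_l)|<1$. For such $t_l$, some $y_i$ with $i\ge l$ has weight at least $\frac12$ in $\psi(t_l)$. Given the other coefficients, at most one of its $N$ values produces a hit. The probability of any hit is thus at most $(N-1)/N$. Fix coefficients with no hits.

By (a), the simulation is then the true run on $f_{j+1}$. Its queries avoid $\mathbb B(c_j+we,w/4)$, since a query in this ball would be a hit. By (b), the induction continues with
$$c_{j+1}:=c_j+we,\qquad\rho_{j+1}:=w/4,\qquad k_{j+1}:=k_j+N-1.$$

*Step 4: the limit.* By (5.1), the $f_j$ converge in $\mathcal C^{d+1}$ to a function $f$ satisfying (i). The nested balls shrink to a point $\bar x$ with $\|\bar x-c_j\|\le\rho_j/2$, and $f=f_j$ outside $\mathbb B(c_j,\rho_j/2)$. This gives (ii).

It also shows that the first $k_{j+1}$ queries on $f$ are those on $f_{j+1}$. Their distance from $\bar x$ is at least $\rho_{j+1}/2=N^{-b}/8\ge(k_{j+1}+1)^{-b}/8$, which proves (iii). ∎

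Below the threshold, exact high-order methods can converge superlinearly. Under (1.2), this is impossible even for the simplest quadratics.

**Proposition 5.2.** For every deterministic method using (1.2), there are $c\in\mathbb R^n$ and valid answers for $f(x)=\frac12\|x-c\|^2$ such that the queries satisfy $\|x^k-c\|\ge\frac14(\nu/4)^k$ for all $k\ge0$.

**Proof.** We construct nested closed balls $B_k$ of radii $R_k:=(\nu/4)^k$, starting with the unit ball. Given $x^k$, choose $c_k$ at distance $R_k/2$ from the center of $B_k$ with $\|x^k-c_k\|\ge R_k/2$. Answer $g^k:=x^k-c_k$, and center $B_{k+1}$ at $c_k$. The common point $c$ of the balls satisfies $\|c-c_k\|\le\nu R_k/4$. This yields both (1.2) and $\|x^k-c\|\ge R_k/4$. ∎

## 6. Concluding Remarks and Future Research

In each fixed dimension $n\ge2$, and for each relative error below one, a deterministic method can converge linearly on all $\mathcal C^{d,1}$ functions with a bounded initial sublevel set and PLK exponent $q$ exactly when $q\le d/(d+1)$. For analytic and semialgebraic objectives in the settings above, no value of the exponent prevents a linear rate in oracle calls.

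Three questions remain open here. The first is whether the deterministic global guarantees of Theorem 3.4 can be obtained with constants polynomial in $D$ for every $\nu<1$. The second is the best polynomial rate above the threshold, since the exponents in Theorems 3.4 and 5.1 do not match. The third is whether linear convergence on analytic functions is possible under (1.2) with iterations nearly as cheap as those of IGDm.
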